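# Localized sketching without incoherence or subspace embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In localized sketching, a data matrix is split into $J$ blocks of rows and each block is compressed by its own Gaussian matrix. Existing guarantees pass through a subspace embedding, which costs a coherence factor or a logarithm. We show that ridge regression needs neither. For every matrix and every partition, $O(\mathbf{sd}_\lambda/\epsilon+J)$ rows give expected relative error $\epsilon$, even when the smallest singular value of the sketch tends to zero. We also determine the expected error on each instance to leading order, with a dimension-free remainder, and hence the best allocation of rows to blocks. Our starting point is a matrix inequality: with at most $\mathbf{sd}_\lambda+4J$ rows, the expected inverse of the sketched Hessian is dominated by the true inverse. It follows that the localized randomized SVD attains the dense Gaussian error bound with four extra rows per block.

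## 1 Introduction

Sketching replaces a large linear algebra problem by a small random one with nearly the same solution. Given $A\in\mathbb R^{\widetilde N\times d}$, $b\in\mathbb R^{\widetilde N}$ and $\lambda>0$, ridge regression and its sketched version are

$$x_*=\arg\min_x f(x),\qquad f(x)=\|Ax-b\|^2+\lambda\|x\|^2,$$

$$\hat x=\arg\min_x\ \|SAx-Sb\|^2+\lambda\|x\|^2 .$$

The aim is to find a random matrix $S$ with few rows such that

$$\mathbb E f(\hat x)\le(1+\epsilon)f(x_*).\tag{1}$$

By Markov's inequality, this gives relative error $O(\epsilon)$ with constant probability. For dense sketches the benchmark is $O(\mathbf{sd}_\lambda/\epsilon)$ rows [2], where $\mathbf{sd}_\lambda\le d$ is the statistical dimension defined in Section 2.

Srinivasa, Davenport and Romberg [1] considered data held in $J$ separate blocks $A_j\in\mathbb R^{N_j\times d}$, each of which must be compressed where it is stored. The sketching matrix is then block diagonal:

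$$S_DA=\begin{bmatrix}S_1&&\\&\ddots&\\&&S_J\end{bmatrix}\begin{bmatrix}A_1\\ \vdots\\A_J\end{bmatrix}=\begin{bmatrix}S_1A_1\\ \vdots\\S_JA_J\end{bmatrix}.\tag{2}$$

The $S_j\in\mathbb R^{M_j\times N_j}$ are independent Gaussian matrices, and the sample complexity is $\widetilde M=\sum_jM_j$.

Two ways of choosing the $M_j$ are known. The rule of [1] makes them proportional to a coherence parameter, and on coherent data it can ask for $J\,\mathbf{sd}_\lambda/\epsilon$ rows. Allocating by block leverage scores [5] removes the coherence but introduces logarithms. Both analyses first show that $S_D$ is a subspace embedding. That route cannot be made optimal, because on some matrices the sketch (2) needs $\Omega(d\log d)$ rows just to keep its smallest singular value away from zero (Section 3).

This suggests a question. *How accurate is a localized sketch that is too small to be a subspace embedding?*

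We show that it is essentially as accurate as a dense Gaussian sketch. Locality costs a constant number of rows per block and a factor of at most two in the leading term. That factor tends to one when $J\ll\mathbf{sd}_\lambda$, and an allocation adapted to the residual can do much better than a dense sketch. The sketch may nearly collapse some directions, but these contribute little to the expected error.

### 1.1 Related work

The model (2) was studied for compressed sensing in [6] and for regression in [1]. Regularized block leverage scores appear in [7]. Ghadiri et al. [5] use block leverage scores to solve distributed least squares with $\widetilde O(Jd+d^2/\epsilon)$ words of communication. This corresponds to $\widetilde O(J+d/\epsilon)$ rows, and it is the best bound we know for arbitrary data. We remove the logarithms from the sketch size and identify the leading constant. Their bound also covers estimating the scores, which ours does not. The block constructions of [8] reach the optimal embedding dimension, but they combine rows from different blocks.

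For dense Gaussian sketches and $\lambda=0$, the expected error is known exactly [3, 4]. The proof uses a rotational invariance that (2) lacks. General tools for structured sketches, such as sharp matrix concentration [9] and subspace injections [10], control the smallest singular value and so cannot cover our regime. Townsend and Wang [11] show that an injection is not sufficient for relative error. Our results show that for localized sketches it is also not necessary.

Logarithms can be avoided by choosing rows jointly. Chen and Price [12] select $O(d/\epsilon)$ rows by a sequential barrier method, and volume sampling satisfies inverse inequalities of the same type as our Theorem 1 [13]. In (2), the blocks are sketched independently, and each node needs to know only its own score. For independent rows with different covariances, deterministic equivalents describe the inverse asymptotically [15]. Theorem 1 is a one-sided version that holds at every size and for every $\lambda$.

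Our proofs use the barrier method of [16] and the real stable polynomials of Marcus, Spielman and Srivastava [17]. Writing an inverse determinant as a Gaussian integral is standard; see [18] for sums of Wishart matrices. The one-block ancestor of our Lemma 1 is the fact that weighting a Wishart matrix by its determinant adds two degrees of freedom, used for volume sampling in [14].

## 2 Main results

Our results make no assumption on $A$, $b$ or the partition. Throughout, $C$ and $c$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the positive semidefinite order.

### 2.1 Block leverage, local variance and oversampling

**Block leverage scores:** Put

$$K=A^TA+\lambda I,\qquad U_j=A_jK^{-1/2},\qquad \ell_j=\|U_j\|_F^2 .$$

The scores sum to the statistical dimension $\mathbf{sd}_\lambda=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)$, where the $\sigma_i$ are the singular values of $A$. Also $\|U_j\|^2\le\min(1,\ell_j)$.

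**Local variance:** Let $r=b-Ax_*$ have blocks $r_j$, and define

$$\beta_j^2=\ell_j\|r_j\|^2+\|U_j^Tr_j\|^2,\qquad V=\sum_j\frac{\beta_j^2}{M_j}.$$

This is the classical "sandwich" variance. It describes the error when the data are fixed and all the $M_j$ tend to infinity.

**Oversampling:** We measure how generously the blocks are sketched by

$$\eta=\max_j\frac{\ell_j+1}{M_j}.$$

Making $\eta$ a small constant takes only $O(\mathbf{sd}_\lambda+J)$ rows.

### 2.2 Sample complexity bounds

#### Localized sketching of the inverse

**Theorem 1.** *Suppose that $M_j>\ell_j+3$ for all $j$, and that the entries of $S_j$ are drawn independently from $\mathcal N\big(0,1/(M_j-\ell_j-3)\big)$. Then*

$$\mathbb E\,(A^TS_D^TS_DA+\lambda I)^{-1}\preceq(A^TA+\lambda I)^{-1}.\tag{3}$$

The choice $M_j=\lfloor\ell_j\rfloor+4$ gives $\widetilde M\le\mathbf{sd}_\lambda+4J$. No sketch of any kind satisfies (3) with fewer than $\mathbf{sd}_\lambda$ rows. Indeed, after multiplication by $\lambda$, the left side has trace at least $d-\widetilde M$ and the right side has trace $d-\mathbf{sd}_\lambda$.

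#### Localized sketching of ridge regression

Our main theorem concerns the estimator of [1], with the same normalization.

**Theorem 2.** *Let the entries of $S_j$ be drawn independently from $\mathcal N(0,1/M_j)$. If $\eta\le c$, then*

$$(1-C\eta)\,V\ \le\ \mathbb Ef(\hat x)-f(x_*)\ \le\ (1+C\eta)\,V.$$

*Moreover, the bias satisfies $f(\mathbb E\hat x)-f(x_*)\le C\eta V$.*

Thus the classical formula is already accurate at constant oversampling, in any dimension. Minimizing it gives two allocation rules. The second is Neyman's rule from stratified sampling.

**Corollary 1.** *Let $\epsilon>0$ and $0<\theta\le1$.*

*(a) The allocation $M_j=\lceil(1+\theta)(\ell_j+\|U_j\|^2)/\epsilon+C(\ell_j+1)/\theta\rceil$ achieves (1) for every $b$, with*

$$\widetilde M\le(1+\theta)\,\frac{\mathbf{sd}_\lambda+\min(J,\mathbf{sd}_\lambda)}{\epsilon}+O\Big(\frac{\mathbf{sd}_\lambda+J}{\theta}\Big).$$

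*(b) Fix $b\neq0$, and put $\beta=\sum_j\beta_j$ and $M_*=\beta^2/(\epsilon f(x_*))$. The allocation*

$$M_j=\Big\lceil\frac{(1+\theta)\beta\beta_j}{\epsilon f(x_*)}+\frac{C(\ell_j+1)}\theta\Big\rceil$$

*achieves (1) with $(1+\theta)M_*+O((\mathbf{sd}_\lambda+J)/\theta)$ rows. Every allocation that achieves (1) and has all $M_j\ge C(\ell_j+1)/\theta$ uses at least $(1-\theta)M_*$ rows.*

*Proof.* For $C$ large enough, Theorem 2 places the excess error between $(1-\theta)V$ and $(1+\theta)V$. Both allocations give $V\le\epsilon f(x_*)/(1+\theta)$. For (a), this uses $\beta_j^2\le(\ell_j+\|U_j\|^2)\|r_j\|^2$ and $\|r\|^2\le f(x_*)$. The lower bound follows from $V\ge\beta^2/\widetilde M$, which is the Cauchy–Schwarz inequality. ∎

#### Localized sketching for low-rank approximation

Let $\Pi$ be the orthogonal projection onto the row space of $S_DA$. Write $[\,\cdot\,]_k$ for a best rank-$k$ approximation.

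**Theorem 3.** *Let $k<m<\operatorname{rank}A$, choose $\lambda$ with $\mathbf{sd}_\lambda=m$, and take $M_j=\lfloor\ell_j\rfloor+4$. Then $\widetilde M\le m+4J$ and*

$$\mathbb E\|A-[A\Pi]_k\|_F^2\le\Big(1+\frac{k}{m-k}\Big)\|A-[A]_k\|_F^2 .$$

This is the factor of Halko, Martinsson and Tropp [19] for a dense Gaussian sketch with $m+1$ rows, which is sharp for that sketch [4]. In particular, $m=k+k/\epsilon$ gives relative error $\epsilon$. As in the dense algorithm, forming $[A\Pi]_k$ takes a second pass over the data.

#### Knowledge of the scores

Upper bounds on the scores may replace the scores in Theorem 1 and Corollary 1(a), and $\|U_j\|^2$ may be replaced by $\ell_j$. Constant-factor overestimates therefore still give $O(\mathbf{sd}_\lambda/\epsilon+J)$ rows. They do not depend on $b$, so one set of estimates serves every right-hand side. We treat them as given; see [5] for distributed estimation.

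## 3 Examples

In place of numerical experiments, we compare the theorems with three exactly solvable cases. All three have $\lambda=0$ and full column rank. Theorem 1 and the upper bound on $\mathbb Ef(\hat x)$ extend to this case by letting $\lambda\downarrow0$ and using Fatou's lemma.

**One block.** Here $V=d\|r\|^2/\widetilde M$ and $\eta=(d+1)/\widetilde M$. The exact excess error is $d\|r\|^2/(\widetilde M-d-1)=V/(1-\eta)$ [3, 4]. So the order of the remainder in Theorem 2 cannot be improved.

**One private feature per block.** Let $J=d$ and $N_j=d+1$. Let the first row of $A_j$ be the $j$th standard basis vector, and let its other rows vanish. Let $b_j$ be a unit vector with first entry zero. The problem separates into $d$ scalar regressions, and the excess error is $\sum_j1/(M_j-2)$. Hence (1) requires at least $d/\epsilon$ rows, matching Corollary 1.

Every block here has coherence $1$, so the rule of [1] asks for order $d^2/\epsilon$ rows. The expected inverse is finite only if all $M_j>\ell_j+1$, so some additive term is needed in Theorem 1. If instead $b$ vanishes outside one block, then $1/\epsilon+O(d)$ localized rows suffice, while a dense Gaussian sketch still needs $d/\epsilon$.

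The eigenvalues of $A^TS_D^TS_DA$ in this example are independent variables $\chi^2_{M_j}/M_j$. If $\widetilde M=o(d\log d)$, then half of the blocks have $M_j=o(\log d)$. Each of their eigenvalues falls below a fixed $t>0$ with probability at least $\mathbb P(\chi_1^2\le t)^{M_j}=d^{-o(1)}$. The smallest eigenvalue therefore tends to zero in probability.

The same spectrum occurs when $A$ is a normalized Hadamard matrix with one row per block, which has minimal coherence. So the logarithms in the entropy estimate of [1] cannot all be dropped, as they are in the statement of Lemma 1 there.

**Estimating a mean.** Let $d=N_j=1$ and $A_j=1$, and take all $M_j$ equal. Then $\hat x$ is a Dirichlet-weighted average of the $b_j$, and the excess error is $2\|r\|^2/(\widetilde M+2)$. Here $V=2\|r\|^2/\widetilde M$. The factor of two that Corollary 1(a) allows over dense sketching does occur.

## 4 Proof sketch

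This section states the three main lemmas. Complete proofs are in the appendices.

Write $S_j=\sqrt{\omega_j}\,Z_j$, where $Z_j$ is standard Gaussian. Put

$$W_j=Z_j^TZ_j,\quad \Sigma_j=U_j^TU_j,\quad \Lambda=\lambda K^{-1},\quad H=\Lambda+\sum_j\omega_jU_j^TW_jU_j.$$

Then $\Lambda\succ0$ and $\Lambda+\sum_j\Sigma_j=I$, and (3) says that $\mathbb EH^{-1}\preceq I$.

### 4.1 Bound on the expected inverse

The obstacle in $H^{-1}=\operatorname{adj}(H)/\det H$ is the denominator. It can be absorbed by two rows of each block.

**Lemma 1.** *Let $k\geq1$ be an integer with $2k\le\min_jM_j$. There is a bounded positive function $\rho$ of the first $2k$ rows of $Z_1,\dots,Z_J$ such that*

$$\mathbb E\big[F\det(H)^{-k}\big]=\mathbb E[F\rho]$$

*for every function $F$ of $(W_1,\dots,W_J)$ of polynomial growth.*

Once those rows are fixed, only expectations of polynomials remain. For a list $\mathcal D=(D_1,\dots,D_n)$ of positive semidefinite matrices, take independent $w_i\sim\mathcal N(0,D_i)$. For $B\succ0$, define

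$$P_{\mathcal D}(B)=\mathbb E\det\Big(B+\sum_iw_iw_i^T\Big),\qquad \Phi_{\mathcal D}(B)=\frac{\mathbb E\operatorname{adj}\big(B+\sum_iw_iw_i^T\big)}{P_{\mathcal D}(B)}.$$

A barrier argument controls this ratio.

**Lemma 2.** *Let $m_j>\ell_j$ be integers, and let $\mathcal D$ consist of $m_j+1$ copies of $\Sigma_j/(m_j-\ell_j)$ for each $j$. Then $\Phi_{\mathcal D}(B)\preceq I$ for all $B\succeq\Lambda$.*

Theorem 1 follows from these two lemmas.

### 4.2 Bound on the inverse under reweighting

The regression error involves $H^{-2}$, which is not monotone in $H$. A leave-one-out expansion produces terms in which $H^{-1}$ multiplies the squared error itself. Hölder's inequality would call for ever higher moments of the error. We show instead that $H^{-1}$ stays bounded on average when the law of the sketch is reweighted by that error.

Say that a random variable $\Psi$ has *order $k$* if $\Psi\det(H)^k$ is a polynomial in the entries of the $W_j$ and has degree at most $4k$ in each single row of each $Z_j$.

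**Lemma 3.** *For each integer $k\ge1$ there is a constant $C_k$ with the following property. If $M_j\ge C_k(\ell_j+1)$ and $\omega_j\ge1/(2M_j)$ for all $j$, then every $\Psi\ge0$ of order $k$ satisfies*

$$\mathbb E[\Psi H^{-1}]\preceq C_k\,\mathbb E[\Psi]\,I.$$

Lemma 1 reduces this to a polynomial weight. Under such a weight, a bounded number of rows does at least as well as one of the vectors $w_i$ in $\Phi_{\mathcal D}$. This makes $\Phi$ a supermartingale, and Lemma 2 bounds its initial value. With Lemma 3, the leave-one-out expansion closes and gives Theorem 2.

## 5 Conclusion

Localized Gaussian sketches solve ridge regression and low-rank approximation at the sample complexity of dense sketches, up to $O(J)$ additional rows and, for regression, a small constant factor. No incoherence is needed, and the sketch need not be a subspace embedding. The constants in Theorems 1 and 3 are explicit. Those in Theorem 2 are absolute, but our proof makes them large. We leave open whether the $3$ in Theorem 1 can be lowered to $1$, and whether the results extend to fast local transforms.

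## Appendix A. Proofs of Theorems 1 and 3

### A.1 Proof of Lemma 1

Let $X$ be the matrix with row blocks $\sqrt{\omega_j}Z_jU_j$. Then $\det H=\det\Lambda\cdot\det(I+X\Lambda^{-1}X^T)$. Let $\Xi\in\mathbb R^{\widetilde M\times2k}$ be an independent standard Gaussian matrix with row blocks $\Xi_j$. Integrating over its columns gives

$$\det(H)^{-k}=\det(\Lambda)^{-k}\,\mathbb E_\Xi\exp\Big(-\tfrac12\Big\|\sum_j\sqrt{\omega_j}\,\Xi_j^TZ_jU_j\Lambda^{-1/2}\Big\|_F^2\Big).$$

Fix $\Xi$, and write $\Xi_j=O_j\begin{bmatrix}|\Xi_j|\\0\end{bmatrix}$ with $O_j$ orthogonal and $|\Xi_j|=(\Xi_j^T\Xi_j)^{1/2}$. Replacing each $Z_j$ by $O_jZ_j$ changes neither the joint law of the $Z_j$ nor the matrices $W_j$. It turns $\Xi_j^TZ_j$ into $|\Xi_j|Z_j^{\rm top}$, where $Z_j^{\rm top}$ consists of the first $2k$ rows of $Z_j$. By Fubini's theorem, the lemma holds with

$$\rho=\det(\Lambda)^{-k}\,\mathbb E_\Xi\exp\Big(-\tfrac12\Big\|\sum_j\sqrt{\omega_j}\,|\Xi_j|Z_j^{\rm top}U_j\Lambda^{-1/2}\Big\|_F^2\Big).\qquad∎$$

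### A.2 Real stable polynomials

The derivative of $\log P_{\mathcal D}$ at $B$ in a symmetric direction $D$ is $\operatorname{tr}(D\,\Phi_{\mathcal D}(B))$. Write $(\mathcal D,D)$ for the list with $D$ appended. The matrix determinant lemma gives

$$P_{\mathcal D}(B+vv^T)=P_{\mathcal D}(B)\big(1+v^T\Phi_{\mathcal D}(B)v\big),\tag{4}$$

$$P_{(\mathcal D,D)}(B)=P_{\mathcal D}(B)\big(1+\operatorname{tr}(D\,\Phi_{\mathcal D}(B))\big).\tag{5}$$

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. We use the following results from [17, Proposition 3.6, Corollary 3.8, Proposition 3.9 and Lemma 5.7].

- If all $D_i\succeq0$, then $\det(\sum_iz_iD_i)$ is real stable or identically zero.
- Real stability is preserved by $1-\partial_{z_i}$, and by setting a variable to a real value unless the result is zero.
- If $p$ is real stable and positive on the nonnegative orthant, then on that orthant each $\partial_{z_i}\log p$ is nonincreasing and convex in each variable.

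Negating all variables preserves real stability, so $1+\partial_{z_i}$ preserves it too. By (5),

$$P_{\mathcal D}(B+sD+txx^T)=\prod_i(1+\partial_{z_i})\det\Big(B+sD+txx^T+\sum_iz_iD_i\Big)\Big|_{z=0}.$$

For $B\succ0$ and $D\succeq0$, this polynomial in $(s,t)$ is therefore real stable, and it is positive for $s,t\geq0$. Two facts follow.

**(F1)** All roots of $s\mapsto P_{\mathcal D}(B+sD)$ are real and negative.

**(F2)** The function $s\mapsto x^T\Phi_{\mathcal D}(B+sD)x$ is nonincreasing and convex for $s\ge0$. In particular, $\Phi_{\mathcal D}$ is nonincreasing in the order $\preceq$.

### A.3 Proof of Lemma 2

We first treat one block. Let $\mathcal D_0$ be any list, let $B\succ0$, and let $\Sigma\succeq0$ have trace $\ell>0$. Let $m>\ell$ be an integer and put $\omega=1/(m-\ell)$, so that $\omega/(1+\omega\ell)=1/m$. Let $\mathcal D_i$ be $\mathcal D_0$ with $i$ copies of $\omega\Sigma$ appended. We claim that

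$$\Phi_{\mathcal D_0}(B+\Sigma)\preceq I\quad\Longrightarrow\quad\Phi_{\mathcal D_{m+1}}(B)\preceq I.\tag{6}$$

Put $p_i(s)=P_{\mathcal D_i}(B+s\Sigma)$, $\tau_i=p_i'/p_i$ and $s_i=1-i/m$. By (5), $p_{i+1}=p_i+\omega p_i'$.

*Step 1: $\tau_i(s_i)\le\ell$ for $0\le i\le m$.* This is the univariate barrier step of [16]. The case $i=0$ follows from the hypothesis of (6). Assume the bound for some $i<m$, and put $h=1/\tau_i$.

By (F1), $h(s)=\big(\sum_a(s+t_a)^{-1}\big)^{-1}$ for some numbers $t_a>0$. So $h$ is positive, increasing and concave for $s\ge0$. Differentiating $\log p_{i+1}=\log p_i+\log(1+\omega/h)$ gives

$$\tau_{i+1}=\frac1h-\frac{\omega h'}{h(h+\omega)}.$$

Evaluate at $s_{i+1}$. If $h\ge1/\ell$ there, then $\tau_{i+1}\le\ell$. Otherwise, concavity gives $h+h'/m\ge h(s_i)\ge1/\ell$, and so

$$\omega h'\ge(1+\omega\ell)(1/\ell-h)=(1/\ell+\omega)(1-\ell h)\ge(h+\omega)(1-\ell h).$$

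Again $\tau_{i+1}\le 1/h-(1-\ell h)/h=\ell$.

*Step 2: all directions.* Put $\phi_i(s)=x^T\Phi_{\mathcal D_i}(B+s\Sigma)x$. Take logarithms in (5) and differentiate in the direction $xx^T$. Since mixed partial derivatives commute,

$$\phi_{i+1}=\phi_i+\frac{\omega\phi_i'}{1+\omega\tau_i}.$$

By Step 1 and (F2), for $0\le i\le m$,

$$\phi_{i+1}(s_i)\le\phi_i(s_i)+\phi_i'(s_i)/m\le\phi_i(s_{i-1}).$$

Chaining these inequalities gives $\phi_{m+1}(0)\le\phi_0(1+1/m)\le\phi_0(1)\le\|x\|^2$. This proves (6).

For the empty list, $\Phi_\emptyset(\Lambda+\sum_j\Sigma_j)=I$. Apply (6) to each nonzero $\Sigma_j$ in turn; zero blocks have no effect. The result is $\Phi_{\mathcal D}(\Lambda)\preceq I$, and (F2) extends this to all $B\succeq\Lambda$. ∎

### A.4 Proof of Theorem 1

Lemma 1 with $k=1$ gives

$$\mathbb EH^{-1}=\mathbb E[\rho\operatorname{adj}H],\qquad 1=\mathbb E[\rho\det H].$$

Condition on the first two rows of every $Z_j$. This fixes $\rho$. Let $B$ be $\Lambda$ plus the contribution of these rows to $H$.

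With $m_j=M_j-3$, block $j$ has $m_j+1$ remaining rows. Each contributes an independent term $ww^T$ with $w\sim\mathcal N(0,\Sigma_j/(m_j-\ell_j))$. By Lemma 2, the conditional expectation of $\operatorname{adj}H$ is at most that of $(\det H)I$. Multiplying by $\rho$ and averaging gives $\mathbb EH^{-1}\preceq I$. ∎

### A.5 Proof of Theorem 3

The projection $\Pi$ does not depend on how the blocks are scaled, so we use the scaling of Theorem 1. Since $I-\Pi\preceq\lambda(A^TS_D^TS_DA+\lambda I)^{-1}$, we have $\mathbb E(I-\Pi)\preceq\lambda K^{-1}$.

Let $v_i$ be the right singular vectors of $A$, and put $\tau=\sum_{i>k}\sigma_i^2$. Projecting $A\Pi$ onto the top $k$ left singular vectors of $A$ shows that $\|[A\Pi]_k\|_F^2\ge\sum_{i\le k}\sigma_i^2\,v_i^T\Pi v_i$. Hence

$$\|A-[A\Pi]_k\|_F^2=\|A\|_F^2-\|[A\Pi]_k\|_F^2\le\tau+\sum_{i\le k}\sigma_i^2\,v_i^T(I-\Pi)v_i.$$

The right side has expectation at most $\tau+k\lambda$. Finally, $m=\mathbf{sd}_\lambda\le k+\tau/\lambda$, so $\lambda\le\tau/(m-k)$. ∎

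## Appendix B. Proof of Theorem 2

### B.1 Gaussian measures with polynomial weights

Let $\gamma$ be the standard Gaussian measure in any dimension, and write $\gamma(u)=\int u\,d\gamma$. For a nonzero polynomial $u$ of degree at most $n$, where $n\geq1$, we use

$$\|u\|_{L^2}\le3^n\|u\|_{L^1},\qquad \gamma\big(|u|\le t\|u\|_{L^1}\big)\le Cn\,t^{1/n}.\tag{7}$$

The first bound follows from Hölder's inequality and the hypercontractive estimate $\|u\|_{L^4}\le3^{n/2}\|u\|_{L^2}$ [21]. The second is the Carbery–Wright inequality [20].

Call a probability measure $\mu$ an *$n$-tilt* if its density with respect to $\gamma$ is a polynomial of degree at most $n$. For such a measure and any event $E$,

$$c_n\gamma(E)^{n+1}\le\mu(E)\le3^n\gamma(E)^{1/2}.\tag{8}$$

The upper bound follows from Cauchy–Schwarz and (7). For the lower bound, (7) gives $\mu(E)\ge t(\gamma(E)-Cnt^{1/n})$, and we choose $t$ so that $Cnt^{1/n}=\gamma(E)/2$.

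**Lemma 4.** *For each $n$ there is an integer $L$, independent of the dimension, with the following property. Let $g_1,\dots,g_L$ be random vectors such that the law of each, given the earlier ones, is an $n$-tilt. Then for all quadratic forms $p$ and $q$ with $q\ge0$,*

$$\mathbb E\max_{i\le L}\frac{p(g_i)}{1+q(g_i)}\ge\frac{\gamma(p)}{1+\gamma(q)}.$$

*Proof.* Put $\bar q=(1+q)/(1+\gamma(q))$ and $u=p-\gamma(p)\bar q$. Then $\gamma(\bar q)=1$ and $\gamma(u)=0$. The claim is equivalent to $\mathbb E\max_iY(g_i)\ge0$, where $Y=u/\bar q$. This is trivial if $u=0$, so rescale to $\|u\|_{L^2}=1$.

By (7), $\gamma(u_+)=\|u\|_{L^1}/2\ge1/18$. Also $\gamma(u_+)\le1/36+\gamma(u\ge1/36)^{1/2}$, so $\gamma(u\ge1/36)\ge36^{-2}$. By Markov's inequality, $\gamma(\bar q>2\cdot36^2)\le36^{-2}/2$. Therefore $\gamma(Y\ge a)\ge a$ for $a=36^{-3}/2$.

For the lower tail, (7) and Chebyshev's inequality give, for $t>0$,

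$$\gamma(Y\le-t)\le\gamma(|u|\ge\sqrt t)+\gamma(\bar q\le1/\sqrt t)\le Ct^{-1/4}.$$

By (8), every $n$-tilt satisfies $\mu(Y\ge a)\ge c'$ and $\mu(Y\le-t)\le C't^{-1/8}$, where $c'$ and $C'$ depend only on $n$. Conditioning successively on $g_1,g_2,\dots$ gives

$$\mathbb E\max_iY(g_i)\ge a\big(1-(1-c')^L\big)-\int_0^\infty\min\big(1-c',\,C't^{-1/8}\big)^L\,dt.$$

The integral is finite for $L\ge9$ and tends to zero as $L\to\infty$, by dominated convergence. So the right side is positive for some $L$ depending only on $n$. ∎

### B.2 Proof of Lemma 3

Put $Q=\Psi\det(H)^k\ge0$. Lemma 1 gives

$$\mathbb E[\Psi H^{-1}]=\mathbb E[\rho\,QH^{-1}],\qquad\mathbb E\Psi=\mathbb E[\rho\,Q].$$

Fix the first $2k$ rows of every $Z_j$. We may assume that $Q$ does not vanish identically in the remaining rows. Let $\mu$ be the probability measure on those rows with density proportional to $Q$ relative to the Gaussian measure. It suffices to prove $\mathbb E_\mu H^{-1}\preceq C_kI$.

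Integrating out some rows does not raise the degree of $Q$ in any other row. So under $\mu$, the law of any row given any set of other rows is a $4k$-tilt. Take $L$ from Lemma 4 with $n=4k$, and put

$$m_j=\lfloor(M_j-2k)/L\rfloor-1.$$

For $C_k$ large enough, $M_j\ge2L(\ell_j+2k+2)$, and hence $m_j-\ell_j\ge M_j/(2L)$. Thus $\omega_j':=1/(m_j-\ell_j)\le4L\omega_j$.

From the remaining rows of $Z_j$, form $m_j+1$ disjoint groups of $L$ rows. Number all the groups $1,\dots,\nu$. If group $t$ lies in block $j$, put $D_t=\omega_j'\Sigma_j$, and put $v(g)=\sqrt{\omega_j'}\,U_j^Tg$ for each row $g$ in it. Define

$$B_0=\Lambda,\qquad B_t=B_{t-1}+\sum_{g\text{ in group }t}v(g)v(g)^T.$$

For a fixed unit vector $x$, put

$$Y_t=x^T\Phi_{(D_{t+1},\dots,D_\nu)}(B_t)\,x .$$

We claim that $Y_t$ is a supermartingale under $\mu$. Condition on the groups before $t$, and abbreviate $\Phi=\Phi_{(D_{t+1},\dots,D_\nu)}$ and $B=B_{t-1}$. Define the quadratic forms

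$$q(g)=v(g)^T\Phi(B)v(g),\qquad p(g)=-\frac{d}{ds}\,v(g)^T\Phi(B+sxx^T)v(g)\Big|_{s=0}.$$

Taking logarithms in (4) and (5) and differentiating in the direction $xx^T$ gives

$$x^T\Phi\big(B+v(g)v(g)^T\big)x=x^T\Phi(B)x-\frac{p(g)}{1+q(g)},$$

$$Y_{t-1}=x^T\Phi(B)x-\frac{\gamma(p)}{1+\gamma(q)}.$$

By (F2), $Y_t$ is at most the first of these expressions for every $g$ in group $t$. Lemma 4 now shows that the conditional expectation of $Y_t$ is at most $Y_{t-1}$.

Lemma 2 gives $Y_0\le1$. Also $Y_\nu=x^TB_\nu^{-1}x$ and $B_\nu\preceq4LH$. Hence $\mathbb E_\mu\,x^TH^{-1}x\le4L$. ∎

### B.3 Deleting one row

From now on $\omega_j=1/M_j$ and $\eta\le c$, with $c$ sufficiently small. Put $\eta_j=\ell_j/M_j$. Delete one row from one block, leaving all the $\omega_j$ unchanged. Let $H_0$ be the resulting matrix, and put

$$G=H_0^{-1},\qquad T_i=\operatorname{tr}(\Sigma_iG)/M_i.$$

In this subsection, $S_i$, $W_i$ and the notion of order refer to the reduced sketch.

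Each row changes $H_0$ by a rank-one term, so every minor of $H_0$ has degree at most two in each row. Hence the entries of $G$ and of $W_i$ have order $1$. So do the entries of $G\zeta_0$ for any vector $\zeta_0$ that is affine in the $W_i$. The variables of order $k$ form a linear space that increases with $k$, and orders add under multiplication. Lemma 3 applies to the reduced sketch and gives

$$\mathbb E[\Psi G]\preceq C\,\mathbb E[\Psi]I,\qquad\mathbb E[\Psi T_i]\le C\eta_i\,\mathbb E\Psi\qquad\text{for all }\Psi\ge0\text{ of order }4.\tag{9}$$

**Lemma 5.** *We have $I\preceq\mathbb EG\preceq(1+C\eta)I$, and $\operatorname{Var}(x^TGx')\le C\eta$ for all unit vectors $x,x'$.*

*Proof.* Since $\mathbb EH_0\preceq I$, convexity of the matrix inverse gives the lower bound. The variances that Theorem 1 prescribes for the reduced sketch are at most $1/((1-4\eta)M_i)$. Hence $\mathbb EG\preceq(1-4\eta)^{-1}I$.

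For the variance, polarization reduces us to $x'=x$. Put $y=Gx$. The gradient of $x^TGx$ with respect to a row $g$ of $Z_i$ is $-2(g^TU_iy)U_iy/M_i$. We also have

$$\|U_iy\|^2\le M_iT_i\,x^TGx,\qquad \sum_i\|S_iU_iy\|^2\le y^TH_0y=x^TGx.$$

The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ and (9) now give

$$\operatorname{Var}(x^TGx)\le4\sum_i\mathbb E\big[T_i\,(x^TGx)\|S_iU_iy\|^2\big]\le C\eta\,\mathbb E(x^TGx)^2\le C\eta.$$

The weights used in (9) are $(x^TGx)\|S_iU_iy\|^2$, of order $4$, and then $x^TGx$. ∎

### B.4 The regression guarantee

Put $e=K^{1/2}(\hat x-x_*)$, so that $f(\hat x)-f(x_*)=\|e\|^2$. Since $A^Tr=\lambda x_*$, the sketched normal equations read

$$He=\zeta,\qquad\zeta=\sum_jU_j^T(S_j^TS_j-I)r_j.$$

Equivalently,

$$e=\sum_jU_j^T(S_j^TS_j-I)(r_j-U_je).\tag{10}$$

Let $\mathcal E=\mathbb E\|e\|^2$, which is finite because $H\succeq\Lambda\succ0$. Put $\mathcal S=V+\mathcal E$. We will repeatedly use

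$$\sum_j\|U_jx\|^2\le\|x\|^2,\qquad\sum_j\eta_j^2\|r_j\|^2\le\eta V.$$

*Step 1: expansion in one row.* Fix $j$. Let $g$ be the last row of $Z_j$, written as a column vector, and delete it as in B.3. Put

$$\zeta_0=\zeta-U_j^Tgg^Tr_j/M_j,\qquad a_j=U_jG\zeta_0,\qquad s=r_j-a_j,$$

$$R=U_jGU_j^T/M_j,\qquad T=\operatorname{tr}R=T_j,\qquad\Theta_j=TI+R.$$

All of these are independent of $g$. With $q=g^TRg$, the Sherman–Morrison formula gives

$$U_je=a_j+\delta_j,\qquad\delta_j=\frac{g^Ts}{1+q}\,Rg.$$

Put $\Delta_j=gg^T-I$. The rows of $Z_j$ are exchangeable and $e$ is symmetric in them. So (10) gives

$$\mathcal E=\sum_j\mathbb E\big[(a_j+\delta_j)^T\Delta_j(r_j-a_j-\delta_j)\big].\tag{11}$$

For a vector $w$ independent of $g$, we have $\delta_j^T\Delta_jw=F/(1+q)$, where

$$F=(g^Ts)(q\,g^Tw-g^TRw).$$

Wick's formula gives $\mathbb E_gF=s^T\Theta_jw$, and clearly $|F/(1+q)-F|\le q|F|$. Moreover $\|R\|\le T$, $\|Rg\|^2\le Tq$ and $\|q\|_{L^4}\le CT$. Hölder's inequality therefore yields

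$$\big|\mathbb E_g[\delta_j^T\Delta_jw]-s^T\Theta_jw\big|\le CT^2\|s\|\|w\|,\qquad\mathbb E_g|\delta_j^T\Delta_jw|\le CT\|s\|\|w\|,\tag{12}$$

$$\mathbb E_g\|\delta_j\|^2+\mathbb E_g|\delta_j^T\Delta_j\delta_j|\le CT^2\|s\|^2.\tag{13}$$

*Step 2: the remainders.* Put $\alpha_j=\mathbb E\|a_j\|^2$ and $\kappa_j^2=\eta_j^2(\|r_j\|^2+\alpha_j)$. The variable $\|a_j\|^2$ has order $2$ and $T$ has order $1$. Applying (9) once or twice gives

$$\mathbb E\big[T\|a_j\|^2\big]\le C\eta\alpha_j,\qquad\mathbb E\big[T^2(\|r_j\|^2+\|a_j\|^2)\big]\le C\kappa_j^2.\tag{14}$$

By (13), $\mathbb E\|\delta_j\|^2\le C\kappa_j^2$, so $\alpha_j\le2\mathbb E\|U_je\|^2+C\kappa_j^2$. For small $c$, the multiple of $\alpha_j$ on the right can be absorbed on the left. This leaves $\alpha_j\le4\mathbb E\|U_je\|^2+C\eta_j^2\|r_j\|^2$. Summing over $j$,

$$\sum_j\alpha_j\le C\mathcal S,\qquad\sum_j\kappa_j^2\le C\eta\mathcal S.\tag{15}$$

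The expression inside the $j$th expectation in (11) equals

$$a_j^T\Delta_js+\delta_j^T\Delta_j(r_j-2a_j)-\delta_j^T\Delta_j\delta_j.$$

Its first term has mean zero. Applying (12)–(15) to the other two gives

$$\mathcal E=\sum_j\mathbb E\big[r_j^T\Theta_jr_j-3r_j^T\Theta_ja_j+2a_j^T\Theta_ja_j\big]+O(\eta\mathcal S).\tag{16}$$

*Step 3: the bias.* For a fixed unit vector $x$, (10) gives $x^T\mathbb Ee=-\sum_j\mathbb E[\delta_j^T\Delta_jU_jx]$. By (12) and (14), its absolute value is at most $C\sum_j\kappa_j\|U_jx\|$. Cauchy–Schwarz and (15) give the first bound below:

$$\|\mathbb Ee\|^2\le C\eta\mathcal S,\qquad\sum_j\|\mathbb Ea_j\|^2\le C\eta\mathcal S.\tag{17}$$

The second follows from the first, from $\mathbb Ea_j=U_j\mathbb Ee-\mathbb E\delta_j$, and from (15).

*Step 4: the three terms of (16).* For the first term,

$$\mathbb E\,r_j^T\Theta_jr_j=\frac{\|r_j\|^2\operatorname{tr}(\Sigma_j\,\mathbb EG)+r_j^TU_j(\mathbb EG)U_j^Tr_j}{M_j}.$$

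By Lemma 5, the sum over $j$ lies between $V$ and $(1+C\eta)V$.

For the third term, $0\preceq\Theta_j\preceq2TI$. By (14) and (15), its sum over $j$ is $O(\eta\mathcal S)$.

For the middle term, expand $T$ and $R$ in the singular vectors of $U_j$. The squared singular values sum to $\ell_j$, so Lemma 5 gives

$$\operatorname{Var}T\le C\eta\,\eta_j^2,\qquad\mathbb E\|R-\mathbb ER\|_F^2\le C\eta\,\eta_j^2,\qquad\|\mathbb E\Theta_j\|\le C\eta_j.$$

Splitting $\Theta_j$ into its mean and its fluctuation, we obtain

$$|\mathbb E\,r_j^T\Theta_ja_j|\le C\eta_j\|r_j\|\big(\|\mathbb Ea_j\|+\sqrt{\eta\alpha_j}\big).$$

By Cauchy–Schwarz, (15) and (17), the sum over $j$ is at most $C\sqrt{\eta V}\sqrt{\eta\mathcal S}\le C\eta\mathcal S$.

Altogether, $|\mathcal E-V|\le C\eta(V+\mathcal E)$. For small $c$ this forces $\mathcal E\le3V$, and hence $|\mathcal E-V|\le C\eta V$. Finally, $f(\mathbb E\hat x)-f(x_*)=\|\mathbb Ee\|^2\le C\eta V$ by (17). ∎
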